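# How often does the hybrid scheme miss a spike?

Claude

*Autonomous unpublished manuscript*

## Abstract

The hybrid simulation scheme tests a neuron for threshold crossing whenever an input arrives. It misses a crossing that is undone before the next arrival. Krishnan et al. (2017) described the region of state space in which this happens and measured how often it is visited.

We derive the asymptotic law of these misses. The setting is a stable affine neuron of any dimension, driven by balanced Poisson input of finitely many kinds that reaches every state variable. The mean input spacing $h$ tends to zero, and the weights are proportional to $\sqrt h$. Suppose that the neuron can be steered below threshold to a state in which the voltage grazes the threshold from below. Then the probability of missing its next spike is asymptotic to a positive constant times $h^{5/2}$, $h^{9/4}$ or $h^2$, according as an input makes the voltage jump, only its slope, or neither. Smoother synapses therefore miss more spikes. On a regular grid of the same spacing the order is reversed.

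For the leaky integrate-and-fire neuron with exponential currents, weights $\pm w$ and subthreshold mean drive, we also find the probability that a crossing occurs in a given time window but no spike is detected there. It is of order $h^{5/2}$ and corresponds to a voltage layer of explicit width.

**Keywords:** hybrid scheme, missed spikes, time reversal, LIF neuron, persistence, integrated random walk

## 1 Introduction

A simulator knows the membrane potential $V$ of a neuron only at certain checkpoints. In a time-driven scheme they form a regular grid. In the hybrid scheme of Morrison et al. (2007) every incoming spike is a checkpoint. Both schemes use the *standard test*, which compares $V$ with the threshold $\theta$ at the checkpoints. A short excursion above threshold can escape it.

Hanuschkin et al. (2010) observed that the hybrid scheme rarely misses spikes. Krishnan et al. (2017) obtained a lossless test for affine neurons by propagating the threshold backwards in time, and identified the region of states in which the standard test fails. For exponential synaptic currents they estimated its area to be of order $h^3$, where $h$ is the mean spacing of the inputs. They noted that the frequency of visits also depends on the dynamics, and determined it by simulation. We ask what law this frequency obeys.

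Existing error analyses treat other situations. If white noise acts directly on the voltage, monitoring on a grid amounts to a threshold shift of order $\sqrt h$ (Broadie et al., 1997; Gobet and Menozzi, 2010). Dou et al. (2026) bound the Euler–Maruyama error when white noise acts on the current, and identify nearly tangential crossings as the main obstacle. In these works the checkpoints are independent of the noise. In the hybrid scheme they are the very instants at which the noise acts, and this changes the exponents.

We consider stable affine neurons with balanced Poisson input in the diffusion limit. The assumptions are (A1)–(A3) and the reachability condition (R) of Section 2.2. Under them, the probability that the next spike is missed behaves as follows.

| An input causes | Typical synapse | Hybrid scheme | Grid of spacing $h$ and random phase |
|---|---|---|---|
| a jump of $V$ | delta | $h^{5/2}$ | bounded away from $0$ |
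| a jump of $\dot V$ but not of $V$ | exponential | $h^{9/4}$ | $h^{5/4}$ |
| neither | alpha | $h^2$ | $h^2$, with a constant six times smaller |

Each power stands for an asymptotic equivalence with a positive constant. The first row concerns neurons with at least two state variables.

The exponent $9/4$ contains the persistence exponent $1/4$ of integrated Brownian motion and integrated random walks (McKean, 1963; Sinai, 1992). The closest mathematical results are those of Groeneboom et al. (1999), Denisov and Wachtel (2015) and Bär et al. (2023) on these processes conditioned to stay positive. From Denisov and Wachtel we take two ideas: following the Brownian harmonic function along the walk through increasing scales, and obtaining local limits by time reversal. Here they have to be carried out with a state-dependent drift, with additional state variables, and for crossing speeds much smaller than the effect of one input.

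Section 2 proves the table. Section 3 treats the model simulated by Krishnan et al. There we obtain the fraction of missed spikes in a long run, and the probability that a miss is not made good by a later crossing.

## 2 A time-reversed analysis of missed spikes

### 2.1 Idea: following a missed spike into its past

A trajectory that crosses the threshold with small speed $|y|$ and deceleration $a$ returns after a time of about $2|y|/a$. It is missed if no input arrives meanwhile, which requires $|y|$ to be of order $h$. The flux through the threshold is proportional to $|y|$, so such crossings have weight $h^2$.

A crossing is a spike, however, only if it is the first one. Seen backwards in time, the trajectory starts tangent to the threshold and must stay below it during some $1/h$ inputs. For a random walk this costs a factor $h^{1/2}$, and for an integrated random walk $h^{1/4}$. A smoother path is carried away by its curvature at no cost.

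The proof has four steps:

I. Express the crossing density through the time-reversed neuron.

II. Bound the probability of survival from a nearly tangent state.

III. Find the limit law of the surviving trajectories.

IV. Insert this law into the crossing density and integrate.

### 2.2 Mathematical preliminaries

The state $Z_t\in\mathbf R^N$ obeys
$$
dZ_t=(AZ_t+q)\,dt+dB_t,\qquad B_t=\varepsilon S_{t/h},\qquad \varepsilon=\sqrt h. \tag{1}
$$
Here $S$ is a compound Poisson process of rate one, whose jump $\xi$ has covariance matrix $\Sigma$. By $\varepsilon=0$ we mean that $B$ is a Brownian motion with covariance $\Sigma$. The voltage $V$ is a linear function of the state.

Let $\phi_t$ be the flow without input. Differentiation along it defines three affine functions of the state,
$$
x=\theta-V,\qquad y=-\dot V,\qquad a=-\ddot V .
$$
We assume:

- **(A1)** The eigenvalues of $A$ have negative real parts.
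- **(A2)** The jump $\xi$ has mean zero and finitely many values. The images of these values under $1,A,A^2,\dots$ span $\mathbf R^N$.
- **(A3)** The linear parts of $x$ and $y$ are independent.

If (A3) fails, the voltage is monotone between inputs and the hybrid scheme misses nothing.

The *grazing set* is $\Gamma=\{x=y=0\}$. Its backward trajectory is the envelope of Krishnan et al. Put $\Gamma_+=\Gamma\cap\{a>0\}$. We use affine coordinates $(x,y,g)$ with $g\in\Gamma$, and the volume element $dx\,dy\,dg$. For $N=2$ the measure $dg$ is a unit mass.

Let $\xi^x,\xi^y$ be the increments of $x,y$ under a shift by $\xi$, and define $S^x,S^y$ likewise. The *order* $d$ of the input and an exponent $\beta$ are given by
$$
(d,\beta)=\begin{cases}(1,\,1)&\text{if }\xi^x\not\equiv0,\\ (2,\,\tfrac12)&\text{if }\xi^x\equiv0,\ \xi^y\not\equiv0,\\ (3,\,0)&\text{otherwise.}\end{cases}
$$
We choose the voltage unit so that $\xi^x$ has variance one if $d=1$, and $\xi^y$ has variance one if $d=2$.

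The neuron starts at a state $z$ with $x(z)>0$. Its spike time is $\sigma=\inf\{t\ge0:x(Z_t)<0\}$. The voltage is tested just before and just after each input. The spike is thus *missed* if $\sigma$ falls between inputs and $V<\theta$ just before the next one.

Call a path *admissible* if $\dot s=As+q+\Sigma v(t)$ for some continuous $v$. Our reachability condition is:

- **(R)** Some admissible path leads from $z$ to a point of $\Gamma_+$ and has $x>0$ until it arrives.

Throughout, $\varepsilon$ is small, and positive constants $c,C,C_k$ do not depend on it. We use three standard facts.

*Moments.* Put $B^*_t=\sup_{u\le t}|B_u|$. Then $\|B_t^*\|_k\le C_k\sqrt t$ for $t\ge h$. Moreover $Z_t=\phi_tZ_0+Y_t$, where $Y_t=\int_0^te^{(t-u)A}dB_u$ satisfies $|Y_t|\le CB_t^*$ for $t\le4$. By (A1), the supremum of $|Y|$ over any unit interval has uniformly bounded moments.

*Diffusion limit.* As $\varepsilon\to0$, the process $Z$ converges in law to the Gaussian process with $\varepsilon=0$. By (A2) the limit has a positive density at every $t>0$. The minimum of a continuous Gaussian process with positive variance on a compact interval has no atom (Ylvisaker, 1968). Hence $\sigma$ converges jointly with $Z$.

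*Long times.* We have
$$
E_z\big[(1+|Z_t|)^k;\sigma>t\big]\le C_k(1+|z|)^{k+1}e^{-ct}. \tag{2}
$$
To see this, choose $T_0$ with $E_s|Z_{T_0}|^2\le|s|^2/2+C_0$. On the ball $|s|^2\le4C_0$, the probability of $x(Z_{T_0})<0$ is bounded below. For small $\lambda>0$, the evolution over time $T_0$, killed at $\sigma$, therefore contracts the function $1+\lambda|s|^2$ by a fixed factor. Iteration and the Cauchy–Schwarz inequality give (2).

The next lemma is proved in Appendix A.

**Lemma 1.** *Let $\varepsilon\le t\le1$. Outside an event of probability at most $Ce^{-c/\varepsilon}$, the variable $Y_t$ has a density $\gamma_t$, and*
$$
|\nabla\gamma_t|\le Ct^{-C},\qquad \gamma_t(v)\le C_kt^{-C}(1+|v|/\sqrt t)^{-k}\quad\text{for every }k.
$$
*The same holds with $-A$ in place of $A$.*

All limits below are obtained from weak convergence and uniform bounds. They remain valid, with the same proofs, when $z$, $g$, $\theta$ and $t>0$ are replaced by convergent sequences. In particular the limits are continuous in these parameters.

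### 2.3 Derivation of the miss probability

#### 2.3.1 The crossing density

The *reversed neuron* $\hat Z$ solves (1) with $(A,q,\xi)$ replaced by $(-A,-q,-\xi)$. Its three affine functions are $x$, $-y$ and $a$. Hats denote its quantities.

Suppose that $Z_{t_0}$, restricted to some event of the past on which $\sigma>t_0$, has a density $f$ on $\{x>0\}$. For $t=t_0+u$ put
$$
p_t(s)=e^{-u\operatorname{tr}A}\,E_s\big[f(\hat Z_u);\hat\sigma>u\big]. \tag{3}
$$
On that event, the time and place of a spike occurring between inputs have the law
$$
|y|\,p_t(0,y,g)\,dt\,dy\,dg,\qquad y<0. \tag{4}
$$

Indeed, fix the input and propagate the threshold point $(0,y,g)$ backwards from time $t$ to time $t_0$. Between inputs this map of $(t,y,g)$ is smooth, with Jacobian $|y|e^{-u\operatorname{tr}A}$ in absolute value. This is the determinant computed by Krishnan et al. The map is injective on the set where $y<0$ and the backward path stays in $\{x\ge0\}$, because there $t=\sigma$. Crossings with $y=0$ come from critical values, which form a null set. Now change variables and average over the input. The input read backwards from $t$ is again Poisson, and (4) follows.

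We apply this in the time windows $(t_1,t_2]$ of the form $(2^{-j-1},2^{-j}]$ with $j\ge0$, or $(n/2,(n+1)/2]$ with $n\ge2$. In each window take
$$
l=\tfrac12\min(t_1,1),\qquad t_0=t_1-l ,
$$
so that $l\le u\le\min(3l,1)$. Let $f=f_\varepsilon$ be the density of $Z_{t_0}$ on $\{\sigma>t_0\}$, after removal of the exceptional event of Lemma 1 for the interval $[t_0-l,t_0]$. Then
$$
f_\varepsilon(v)\le E_z\big[\gamma_l(v-\phi_lZ_{t_0-l});\sigma>t_0-l\big]. \tag{5}
$$
In windows with $l<\varepsilon$ we put $p_t=0$. A spike in such a window requires $CB^*_{4\varepsilon}+C(1+|z|)\varepsilon\ge x(z)$.

By (2) and the moment bounds, the spikes that we have discarded have total probability at most $C(1+|z|)^C\varepsilon^6$. This is negligible in all our results. Here and below, constants in bounds involving $z$ may depend on a lower bound for $x(z)$.

#### 2.3.2 Survival near the grazing set

This subsection and the next do not use (A1), so they also apply to $\hat Z$.

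For $d=1$ put $\varrho=H=x$. For $d=2$ put $\varrho=\max(x^{1/3},|y|)$, and let $H(x,y)$ be the harmonic function of integrated Brownian motion killed on leaving $\{x\ge0\}$. We need the following properties (Groeneboom et al., 1999; Denisov and Wachtel, 2015, Section 2).

The function $H$ is continuous and non-negative for $x\ge0$, and smooth for $x>0$. It vanishes exactly on $\{x=0,\ y\le0\}$. It satisfies $H(\lambda^3x,\lambda y)=\lambda^{1/2}H(x,y)$ and
$$
yH_x+\tfrac12H_{yy}=0,\qquad |H_x|\le C\varrho^{-5/2},\qquad |\partial_y^jH|\le C\varrho^{1/2-j}\quad(j\le3). \tag{6}
$$

**Lemma 2.** *Let $d\le2$, $\varepsilon\ge0$ and $x(s)\ge0$. Put $M=1+|s|$ and $G(t)=E_s[H(Z_t);\sigma>t]$. Let $R_0>0$ satisfy $R_0\ge\max(\varrho(s),\varepsilon)$.*

*(a) For $0<t\le1$ with $t\ge h$,*
$$
E_s\big[(1+B_t^*/\sqrt t)^k;\sigma>t\big]\le C_k(MR_0/\sqrt t)^\beta .
$$

*(b) For $R_0\le R'\le R\le1/M$,*
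$$
|G(R^2)-G(R'^2)|\le CR_0^\beta\,(MR+\varepsilon/R')^{1/6}.
$$
*If $R'=R_0$, then $G(R'^2)$ may be replaced by $H(s)$.*

The bound in (a) holds trivially for $d=3$. It also holds trivially for $k=0$ and $t<h$.

*Proof.* If $R_0>1/M$, only (a) has content, and it follows from the moment bounds. So assume $R_0\le1/M$.

*One scale.* Let $R_0\le R\le1/M$ and $\omega=MR+\varepsilon/R$. We claim that for $x(s')\ge0$ and $t\le4R^2$,
$$
\big|E_{s'}[H(Z_t);\sigma>t]-H(s')\big|\le CR^\beta\omega^{1/6}(1+|s'|/M). \tag{7}
$$
For $d=1$ this follows by optional stopping, since $x$ has drift $y$ and overshoots zero by at most $C\varepsilon$.

For $d=2$ use $H_\eta(x,y)=H(x+\eta^3,y)$. By (6), $|H_\eta-H|\le C\eta^{1/2}$. By (6) and Taylor's formula, the generator of $Z$ applied to $H_\eta$ is at most $C(|a|\eta^{-1/2}+\varepsilon\eta^{-5/2})$ in absolute value. Also $H(Z_\sigma)=0$. Dynkin's formula thus bounds the left side of (7) by
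$$
C\eta^{1/2}+CR^2\big[(1+|s'|)\eta^{-1/2}+\varepsilon\eta^{-5/2}\big].
$$
The choice $\eta=R\omega^{1/3}$ proves the claim.

*Many scales.* For $R_j=2^jR_0\le1/M$ put $\omega_j=MR_j+\varepsilon/R_j$ and
$$
P_j=P_s(\sigma>R_j^2),\qquad G_j=G(R_j^2),\qquad K_j=\max\big(R_0^\beta,\ \max_{i\le j}R_i^\beta P_i\big).
$$
The oscillation of $B$ on $[R_i^2,R_{i+1}^2]$ is independent of $\{\sigma>R_i^2\}$. For $k\ge2$, Minkowski's inequality therefore bounds the $L^k$ norm of $B^*_{R_j^2}1_{\{\sigma>R_j^2\}}$ by $C_k\sum_{i\le j}R_i(K_jR_i^{-\beta})^{1/k}$. This geometric sum is comparable to its last term, so
$$
E_s\big[(1+B^*_{R_j^2}/R_j)^k;\sigma>R_j^2\big]\le C_kK_jR_j^{-\beta}. \tag{8}
$$
At time $R_j^2$, equation (1) gives
$$
|Z|\le C(M+B^*),\qquad \varrho(Z)\le C(R_j+B^*). \tag{9}
$$
From (7)–(9) and the Markov property we obtain
$$
|G(t)-G_j|\le C\omega_j^{1/6}K_j\qquad(R_j^2\le t\le4R_j^2). \tag{10}
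$$

*Bounding $P_{j+1}$ by $G_j$.* Divide the paths alive at time $R_j^2$ into three classes.

The first consists of those with $B^*>LR_j$. By (8) we can fix $L$ so that its probability is at most $K_jR_j^{-\beta}/8$. The second consists of those with $H>\lambda R_j^\beta$. Its probability is at most $G_j/(\lambda R_j^\beta)$.

A remaining path survives until $R_{j+1}^2$ with conditional probability at most $1/8$, provided $\lambda$ and $\omega_j$ are below a suitable constant $\omega_*$. Otherwise, take counterexamples with $\lambda,\omega_j\to0$ and rescale them to $R_j=1$. By (9), along a subsequence $x$ converges to a Brownian motion ($d=1$) or an integrated Brownian motion ($d=2$) started at a zero of $H$. Such a process becomes negative at once, a contradiction.

Hence $R_{j+1}^\beta P_{j+1}\le CG_j+K_j/2$ whenever $\omega_j\le\omega_*$, and then $K_{j+1}\le\max(K_j,2CG_j)$. The number of other indices $j$ is bounded, and for them $K_{j+1}\le2K_j$. It follows that
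$$
K_{j+1}\le C\bar G_j,\qquad\text{where }\bar G_j=\max(R_0^\beta,G_0,\dots,G_j).
$$
Now (10) gives $\bar G_{j+1}\le(1+C\omega_j^{1/6})\bar G_j$. Since $\sum_j\omega_j^{1/6}\le C$, and $\bar G_0\le CR_0^\beta$ by (7), we conclude that $K_j\le CR_0^\beta$ for all $j$.

Summing (10), with (7) for the initial interval, proves (b). For (a), apply (8) with the largest $R_j\le\min(\sqrt t,1/M)$, and use the independence of the later increments. If there is no such $R_j$, the moment bounds suffice. ∎

#### 2.3.3 The law of the surviving trajectories

We begin with the diffusion. The proof of the following lemma is in Appendix B.

**Lemma 3.** *Let $d\le2$, $\varepsilon=0$, $g\in\Gamma$ and $t>0$. There is a finite non-zero measure $n_t(g,\cdot)$ such that, for bounded continuous $F$,*
$$
E_s[F(Z_t);\sigma>t]=H(s)\,n_t(g,F)+o(\varrho(s)^\beta)\qquad(s\to g,\ x(s)\ge0).
$$
*Its support contains the endpoint of every admissible path that starts at $g$ and has $x>0$ on $(0,t]$.*

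For $d=3$ and $g\in\Gamma_+$, let $n_t(g,\cdot)$ be the law of the diffusion started at $g$, restricted to $\{\sigma>t\}$. In this case no crossing can occur before $a$ changes sign. The support statement therefore follows from the support theorem for Gaussian processes.

**Lemma 4.** *Let $t>0$ and $s_\varepsilon\to g\in\Gamma_+$, with $0\le x(s_\varepsilon)=o(\varepsilon^3)$ and $0\le y(s_\varepsilon)=o(\varepsilon)$. Then, weakly,*
$$
\varepsilon^{-\beta}P_{s_\varepsilon}(Z_t\in\cdot\,,\ \sigma>t)\longrightarrow b\,n_t(g,\cdot).
$$
*The constant $b>0$ depends only on the law of $(\xi^x,\xi^y)$.*

*If $d=2$, the same holds for every $g\in\Gamma$ and $s_\varepsilon=(0,\varphi\varepsilon,g)$ with $\varphi>0$. The constant is then a number $b(\varphi)>0$, and we write $b(0)=b$.*

*Proof.* For $d=3$, no crossing occurs before $a$ changes sign, and the diffusion limit gives the claim with $b=1$. Let $d\le2$.

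*The first inputs.* Fix $n$ and a path of $S$. For $u\le n$,
$$
x(Z_{uh})=\varepsilon S^x_u+\varepsilon^3\int_0^uS^y_v\,dv+r_\varepsilon(u),\qquad 0\le r_\varepsilon(u)=o(\varepsilon^3).
$$
The sign of $r_\varepsilon$ uses only that $a\ge0$ near $g$. For small $\varepsilon$, the path therefore stays in $\{x\ge0\}$ exactly when, for every $u\le n$, either $S_u^x>0$, or $S_u^x=0$ and $\int_0^uS^y\ge0$.

In the case $\varphi>0$ the limiting condition is $\varphi u+\int_0^uS^y\ge0$. The sign of $a$ is then irrelevant, because this path almost surely does not touch zero at a positive time without crossing it.

By dominated convergence, $\varepsilon^{-\beta}G(nh)$ tends to a number $b_n$ determined by the walk. Lemma 2(b), with $R_0=C\varepsilon$, shows that $b_n$ tends to a limit $b$ as $n\to\infty$. It also gives, for small $R$,
$$
\limsup_{\varepsilon\to0}\big|\varepsilon^{-\beta}G(R^2)-b\big|\le CR^{1/6}. \tag{11}
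$$

*Positivity of $b$.* Choose a kind of input that increases $x$ (if $d=1$) or $y$ (if $d=2$). With a positive probability independent of $\varepsilon$, exactly $L$ inputs arrive in $[0,h]$, all of this kind. The resulting state has $\varrho\ge cL\varepsilon$ and $H\ge c\varrho^\beta$. Apply Lemma 2(b) from that state, with $R_0=R'=\varrho$. For large $L$ and small $R$, at least half of the value of $H$ is retained in expectation. Thus $b>0$.

*Passage to the diffusion.* Use the Markov property at time $R^2$:
$$
E_{s_\varepsilon}[F(Z_t);\sigma>t]=E_{s_\varepsilon}\big[U_\varepsilon(Z_{R^2});\sigma>R^2\big],
$$
where $U_\varepsilon(s)=E_s[F(Z_{t-R^2});\sigma>t-R^2]$.

We have $U_\varepsilon\to U_0$ locally uniformly on $\{x\ge0\}$. For $x>0$ this is the diffusion limit. At $x=0$, the limiting path either becomes negative at once or, for $d=2$ and $y>0$, leaves the threshold with positive speed.

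By Lemma 2(a) and (9), both $|U_\varepsilon|$ and $H$ are at most $CR^\beta(1+B^*_{R^2}/R)^2$ at $Z_{R^2}$. Using Lemma 2(a) once more, the paths with $B^*_{R^2}>LR$ contribute at most $C\varepsilon^\beta/L$ to either expectation.

The other surviving paths have probability at most $C(\varepsilon/R)^\beta$. They end within distance $CLR$ of $g$, with $\varrho\le CLR$. There Lemma 3 gives $U_0=H\,n_t(g,F)+o(R^\beta)$ as $R\to0$. Let $\varepsilon\to0$, then $R\to0$, then $L\to\infty$, and use (11). ∎

#### 2.3.4 The density at grazing and the final law

Let $f_0$ be the density of the diffusion at time $t_0$ on $\{\sigma>t_0\}$. With $t_0$ and $u$ as in Section 2.3.1, define
$$
\kappa_t(z,g)=e^{-u\operatorname{tr}A}\,\hat n_u(g,f_0).
$$
This quantity depends only on the diffusion limit.

**Lemma 5.** *(a) For $s=(0,y,g)$ and every $k$,*
$$
p_t(s)\le C_k(1+|z|)^{C_k}(\varepsilon+|y|)^\beta e^{-ct}(1+|s|)^{-k}.
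$$

*(b) For $g\in\Gamma_+$ and $v>0$,*
$$
\varepsilon^{-\beta}p_t(0,-hv,g)\to\hat b\,\kappa_t(z,g).
$$
*If $d=2$, then for $g\in\Gamma$ and $\varphi>0$,*
$$
\varepsilon^{-1/2}p_t(0,-\varphi\varepsilon,g)\to\hat b(\varphi)\,\kappa_t(z,g).
$$

*(c) If a path as in (R) arrives at $g$ at time $t$, then $\kappa_t(z,g)>0$.*

*Proof.* (a) Insert (5) into (3) and write $\hat Z_u=\phi_{-u}s+\hat Y_u$. Note that $|\phi_{-u}s-\phi_lz'|\ge c|s-\phi_{u+l}z'|$ for all $z'$. Lemmas 1 and 2(a) then bound $p_t(s)$ by
$$
C_kl^{-C}(1+|s|)(\varepsilon+|y|)^\beta\,
E_z\Big[\big(1+|s-\phi_{u+l}Z_{t_0-l}|/\sqrt l\big)^{-k};\sigma>t_0-l\Big].
$$
For $t>1$ we have $l=1/2$, and (2) gives the claim. For $t\le1$ we have $t_0=l$ and $|s-\phi_tz|\ge c\,x(z)-C(1+|z|)t$. So either $l\ge c/(1+|z|)$, or this distance is bounded below and a large $k$ absorbs the factor $l^{-C}$.

(b) The densities $f_\varepsilon$ are uniformly bounded, and they converge weakly to $f_0$. They also converge in $L^1$. Indeed, ignoring crossings in $(t_0-\eta,t_0]$ changes the law by an amount that vanishes as $\varepsilon\to0$ and then $\eta\to0$. By Lemma 1, the changed laws have uniformly Lipschitz densities up to a vanishing mass. Being tight, these densities are precompact in $L^1$.

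The measures $\varepsilon^{-\beta}P(\hat Z_u\in\cdot\,,\hat\sigma>u)$, started at the points in question, converge weakly by Lemma 4. Up to a vanishing mass they have uniformly bounded densities: use Lemma 2(a) on $[0,u/2]$ and Lemma 1 on $[u/2,u]$. Approximating $f_0$ in $L^1$ by bounded continuous functions, we may pass to the limit in (3).

(c) The value $f_0(s)$ is the Gaussian density at $s$ times the probability that the bridge from $z$ to $s$ stays below threshold. The support of this bridge contains all admissible paths with the same endpoints. Thus $f_0>0$ near the position of the given path at time $t_0$. The rest of the path, read backwards, is admissible for $\hat Z$. So that position lies in the support of $\hat n_u(g,\cdot)$. ∎

> **Theorem 1.** *Assume (A1)–(A3) and $V(z)<\theta$. In the hybrid scheme, as $h\to0$,*
> $$
> P_z(\text{the spike is missed})=h^{2+\beta/2}\big(m(z)+o(1)\big),
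> $$
> *where*
> $$
> m(z)=\frac{\hat b}{4}\int_0^\infty\!\!\int_{\Gamma_+}a(g)^2\,\kappa_t(z,g)\,dg\,dt .
> $$
> *The function $m$ is finite and continuous, and the convergence is locally uniform in $z$. If (R) holds, then $m(z)>0$.*

*Proof.* After a crossing at $s=(0,y,g)$, the next input arrives after a time $h\mathbf e$, where $\mathbf e$ is standard exponential. By (4), the probability in question is, up to the negligible term,
$$
\int_0^\infty\!\!\int_\Gamma\int_{-\infty}^0|y|\,p_t(s)\,\pi(s)\,dy\,dg\,dt,\qquad \pi(s)=P\big(x(\phi_{h\mathbf e}s)>0\big). \tag{12}
$$
Substitute $y=-hv$ and put $M=1+|s|$. By (A1), $|a|\le CM$ along the flow. A miss therefore requires $\mathbf e\ge cv/M$, so that $\pi\le C(M/(1+v))^4$.

After the substitution and division by $h^2\varepsilon^\beta$, Lemma 5(a) bounds the integrand by
$$
C(1+|z|)^Ce^{-ct}(1+v)^{-2}(1+|g|)^{-N}.
$$
This is integrable. In particular,
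$$
P_z(\text{the spike is missed})\le C(1+|z|)^Ch^{2+\beta/2}. \tag{13}
$$

For fixed $v$, $g$ and $\mathbf e$,
$$
x(\phi_{h\mathbf e}s)=h^2\big(-v\mathbf e+\tfrac12a(g)\mathbf e^2+o(1)\big).
$$
So $\pi\to e^{-2v/a(g)}$ on $\Gamma_+$, and $\pi\to0$ on the rest of $\Gamma$. The formula follows from Lemma 5(b), dominated convergence and $\int_0^\infty ve^{-2v/a}dv=a^2/4$. Positivity follows from Lemma 5(c) and the continuity of $\kappa$ within each window. ∎

Implementations of the hybrid scheme also test on a global grid of fixed step. This affects neither the bound on $\pi$ nor its limit for almost every $t$, so Theorem 1 covers them too.

### 2.4 Comparison with a regular grid

Keep the same input, integrated exactly, but test only on a grid of spacing $h$ with an independent uniform phase. The mean number of checkpoints is unchanged. The spike is now missed if $V<\theta$ at the first grid point after $\sigma$.

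> **Theorem 2.** *Assume (A1)–(A3), $V(z)<\theta$ and (R). As $h\to0$, the probability of a miss on the grid is bounded away from zero if $d=1$. It is asymptotic to a positive constant times $h^{5/4}$ if $d=2$, and to $m(z)h^2/6$ if $d=3$.*

*Proof.* The next grid point comes after a time $h\mathbf u$, with $\mathbf u$ uniform on $[0,1]$.

For $d=1$, the overshoot is at most $C\varepsilon$. The drift over one step is $O(h)$ in probability, since $Z_\sigma$ is tight. With probability bounded below, the inputs before the next grid point are all inhibitory and numerous enough to bring $V$ below $\theta$.

For $d\ge2$, formula (12) holds with $\pi(s)=P_s(x(Z_{h\mathbf u})>0)$.

If $d=2$, put $y=-\varphi\varepsilon$. A miss requires $\varphi\varepsilon\le C(B_h^*+Mh)$, so $\pi\le C(M/(1+\varphi))^4$. For almost every $\varphi$, $\pi$ tends to
$$
\pi_0(\varphi)=P\Big(\int_0^{\mathbf u}S^y>\varphi\mathbf u\Big)>0 .
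$$
By Lemma 5, the integral (12) divided by $\varepsilon^{5/2}$ tends to
$$
\int_0^\infty\varphi\,\hat b(\varphi)\,\pi_0(\varphi)\,d\varphi\ \int_0^\infty\!\!\int_\Gamma\kappa_t\,dg\,dt>0 .
$$

If $d=3$, put $y=-hv$. A miss requires $v\le C(M+B^*_h)$, which gives the same domination as in Theorem 1. Now $\pi\to(1-2v/a)_+$ on $\Gamma_+$, and $\pi\to0$ elsewhere. Finally, $\int_0^\infty v(1-2v/a)_+dv=a^2/24$. ∎

For exponential synapses the hybrid scheme thus gains a full power of $h$. The reason is that nearly all peaks of the voltage are corners caused by inhibitory inputs, and the hybrid scheme tests at every corner.

## 3 Example: leaky integrate-and-fire neuron with exponential currents

### 3.1 The model

Consider
$$
\dot V=-\frac{V-\mu}{\tau}+\frac{I}{C_{\rm m}},\qquad \dot I=-\frac{I}{\tau_{\rm s}},\qquad \mu<\theta .
$$
Here $C_{\rm m}$ is the capacitance, and $\mu$ is the equilibrium potential set by the constant external current. The current $I$ jumps by $+w$ and by $-w$, each at rate $1/(2h)$, with $w^2/h$ fixed.

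Assumptions (A1)–(A3) hold and $d=2$. The grazing set is a single point, at which
$$
a=\frac{\theta-\mu}{\tau\tau_{\rm s}}>0 .
$$
Every smooth voltage trace defines an admissible path. So (R) holds for every subthreshold $z$, with any arrival time.

In our voltage unit $w/C_{\rm m}=\varepsilon$, and $S^y$ is a simple symmetric random walk. In particular $\hat b(\varphi)=b(\varphi)$.

The other two rows of the table occur in neighbouring models. Alpha-shaped currents give $d=3$, and (R) holds for the same reason. Adding independent balanced delta synapses to the present model gives $d=1$, and (R) holds because $\Sigma$ is then invertible.

### 3.2 The fraction of missed spikes in a long run

After each spike, let $V$ be held at a reset value $V_{\rm r}<\theta$ for a refractory time $\tau_{\rm r}>0$, while $I$ continues to evolve. As in Krishnan et al., we follow the lossless dynamics and count the spikes that the standard test would have missed.

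**Corollary.** *Start from a fixed subthreshold state, and let $n\to\infty$ and $h\to0$ in any manner. The expected fraction of missed spikes among the first $n$ is asymptotic to $\bar m\,h^{9/4}$. The constant $\bar m>0$ does not depend on the initial state.*

*Proof.* The currents $I_i$ at the ends of the refractory periods form a Markov chain, and
$$
|I_{i+1}|\le e^{-\tau_{\rm r}/\tau_{\rm s}}|I_i|+C|Y_{\sigma+\tau_{\rm r}}| .
$$
By the Cauchy–Schwarz inequality and (2),
$$
E|Y_{\sigma+\tau_{\rm r}}|^k\le C_k\sum_{j\ge0}P(\sigma\ge j)^{1/2}\le C_k\log(2+|I_i|),
$$
conditionally on $I_i$. Hence all moments of $I_i$ are bounded uniformly in $i$ and $h$.

The transition kernels converge weakly to that of the diffusion, locally uniformly in the starting point. Every limit point of the averaged laws of $I_1,\dots,I_n$ is therefore invariant for the limiting chain. That chain has an everywhere positive transition density, because of the Gaussian evolution during the refractory time. Its invariant law $\nu$ is thus unique.

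Theorem 1 and (13) now give the claim, with $\bar m=\int m(I,V_{\rm r})\,\nu(dI)$. ∎

The mean number of checkpoints per spike is of order $1/h$. The frequency of misses per call of the test is therefore of order $h^{13/4}$, or $w^{13/2}$. This is smaller than the area of the region of missed spikes by a factor $h^{1/4}$.

### 3.3 An identity for the integrated walk

The constants $b(\varphi)$ are defined only as limits, but they satisfy an exact relation. Its proof decomposes a path at its minimum, a device used for integrated walks by Dembo et al. (2013).

**Lemma 6.** *For the simple symmetric walk, $b(\varphi)\,b(1-\varphi)=2b(0)^2$ for $0\le\varphi\le1$.*

*Proof.* Put $W(u)=\int_0^uS^y$ and
$$
Q_\varphi(u)=P\big(\varphi v+W(v)\ge0\text{ for all }v\le u\big).
$$
Apply Lemma 4 to the system $\dot x=y$, $\dot y=0$, with $t=1$ and $h=1/u$. Its proof covers $\varphi=0$ here, since $a\equiv0$. We obtain
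$$
Q_\varphi(u)\sim c\,b(\varphi)u^{-1/4},
$$
with $c>0$ independent of $\varphi$. Conditioning on the first jump gives $Q_0(u)=e^{-u}+\frac12\int_0^ue^{-v}Q_1(u-v)\,dv$. Hence $b(1)=2b(0)$.

The last minimiser of $\lambda v+W(v)$ on $[0,U]$ is a monotone function of $\lambda$. So the slopes $\lambda$ for which it lies in $(0,U)$ form an interval. For $0\le\varphi<1$, let $N_\varphi$ be the number of points of $\mathbf Z-\varphi$ in this interval. Then $|N_\varphi-N_0|\le2$.

For $\lambda\in\mathbf Z-\varphi$, an interior last minimiser is a time at which the derivative jumps from $-\varphi$ to $1-\varphi$. Each upward jump of $S^y$ has this form for exactly one such $\lambda$. Upward jumps occur at rate $1/2$, and the increments before and after a jump are independent symmetric walks. Therefore
$$
EN_\varphi=\tfrac12\int_0^UQ_\varphi(v)\,Q_{1-\varphi}(U-v)\,dv\sim c'\,b(\varphi)b(1-\varphi)\,U^{1/2},
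$$
with $c'>0$ independent of $\varphi$. Letting $U\to\infty$ gives $b(\varphi)b(1-\varphi)=b(0)b(1)$. ∎

### 3.4 Spikes that are not recovered

After a miss the neuron is still close to the threshold, and it usually crosses again. Fix a time $T>0$ and count it as a checkpoint. Say that the spike is *lost* if $\sigma<T$, but the trajectory, continued without reset, has $V<\theta$ at all checkpoints in $[0,T]$.

The probability of a loss is the bias of the hybrid scheme in the probability of firing by time $T$.

> **Theorem 3.** *Consider the model of Section 3.1 without reset, with $V(z)<\theta$. In the diffusion limit, the law of $\max_{[0,T]}V$, restricted to the event that the maximum is attained before $T$, has a continuous positive density $\psi_T$ on $(\max(\mu,V(z)),\infty)$. As $h\to0$ with $w^2/h$ fixed,*
> $$
> P_z(\text{the spike is lost})\sim\psi_T(\theta)\,\delta,\qquad
> \delta=\frac{C_{\rm m}\,(\theta-\mu)^2\,h^3}{4\,w\,\tau^2\tau_{\rm s}^2}.
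> $$

*Proof.* Write $\kappa_t$ for $\kappa_t(z,g)$ at the single grazing point $g$, and $n_t$ for the total mass of $n_t(g,\cdot)$. Put
$$
\Lambda(\theta)=\int_0^T\kappa_t\,n_{T-t}\,dt .
$$
This is positive by Lemmas 3 and 5(c). We express both sides of the theorem through $\Lambda$.

*The probability of a loss.* Outside an event of probability $O(\varepsilon^6)$, the gaps between checkpoints are at most $\varepsilon^{15/8}$, and $|a(Z_t)|\le\varepsilon^{-1/4}$ on $[0,T]$. An excursion between two subthreshold checkpoints then has height at most $\varepsilon^{7/2}$.

Up to a negligible event, a loss therefore implies a miss after which $V\le\theta+\varepsilon^{7/2}$ until $T$. Conversely, the spike is almost surely lost if the first excursion ends before the next checkpoint and $V\le\theta$ from then until $T$.

Consider a crossing at time $t<T$ with $y=-hv$. The probability that no input arrives during the first excursion tends to $e^{-2v/a}$. The excursion then ends with $y=hv(1+o(1))$. Lemma 4 applies from this state to both thresholds, $\theta$ and $\theta+\varepsilon^{7/2}$. So both of the events just described have conditional probability
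$$
\varepsilon^{1/2}\big(e^{-2v/a}\,b(0)\,n_{T-t}+o(1)\big).
$$

To obtain a dominating function, let $D=\min(h\mathbf e,T-t)$ be the time to the next checkpoint. A miss requires $\mathbf e\ge cv/M$. At that checkpoint it leaves a state with $\varrho\le CM\varepsilon(1+\mathbf e)$, relative to either threshold. If $D\le(T-t)/2$, Lemma 2(a) bounds the probability of survival until $T$ by
$$
CM\varepsilon^{1/2}(1+\mathbf e)^{1/2}(T-t)^{-1/4}.
$$
If $D>(T-t)/2$, this expression is at least one for a suitable $C$, so the bound still holds.

We may now integrate against (4), using Lemma 5 as in Theorem 1:
$$
P_z(\text{the spike is lost})=\tfrac14a^2\varepsilon^5\big(b(0)^2\Lambda(\theta)+o(1)\big). \tag{14}
$$
The same argument with a convergent sequence of thresholds shows that $\Lambda$ is continuous.

*The law of the maximum.* We compute the joint density of the time $t$ and the height $\theta$ of the maximum for $\varepsilon>0$. We restrict $(t,\theta)$ to a compact subset of $(0,T)\times(\max(\mu,V(z)),\infty)$.

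A maximum at an input time needs an inhibitory input, and these arrive at rate $1/(2h)$. The input must change $y$ from $-\varphi\varepsilon$ to $(1-\varphi)\varepsilon$, with $0<\varphi<1$. Both the past and the future must stay below the current voltage.

By the change of variables of Section 2.3.1, now at fixed $t$, the density of a state whose past stays below its own voltage $\theta$ is given by (3) for the threshold $\theta$. Here $f_\varepsilon$ is chosen jointly in $\theta$, by conditioning the running maximum on $Z_{t_0}$. Up to a negligible event, maxima at input times therefore have density
$$
\frac{\varepsilon}{2h}\int_0^1p_t(0,-\varphi\varepsilon)\,P_{(0,(1-\varphi)\varepsilon)}(\sigma>T-t)\,d\varphi .
$$
By Lemmas 2 and 4–6, this converges boundedly to
$$
\tfrac12\kappa_tn_{T-t}\int_0^1b(\varphi)b(1-\varphi)\,d\varphi=b(0)^2\kappa_tn_{T-t}.
$$

For maxima between inputs, make the change of variables on the line $y=0$, which the flow crosses with speed $a$. Their density is $a\,p_t(0,0)\,P_{(0,0)}(\sigma>T-t)=O(\varepsilon)$.

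A continuous Gaussian process with non-degenerate increments almost surely has a unique maximiser (Kim and Pollard, 1990, Lemma 2.6). Hence the time and height of the maximum converge in law to those of the diffusion. Integrating over $t$ gives
$$
\psi_T(\theta)=b(0)^2\Lambda(\theta).
$$
Comparison with (14) proves the theorem with $\delta=a^2\varepsilon^5/4$. In arbitrary units this is $a^2h^3C_{\rm m}/(4w)$. ∎

Both $b(0)$ and $\Lambda$ have cancelled. The width $\delta$ depends neither on the initial state nor on the time window.

For a numerical value, take the parameters of Krishnan et al.: $\tau=10$ ms, $\tau_{\rm s}=2$ ms, $\theta-\mu=5$ mV, $\tau w/C_{\rm m}=0.1$ mV and $h=0.004$ ms. The formula gives $\delta=10^{-7}$ mV.

## 4 Summary and discussion

We have determined how often the standard test fails for stable affine neurons with balanced Poisson input, under (A1)–(A3) and (R), in the diffusion limit. The results can be summarised as follows.

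- The miss probability of the hybrid scheme is a geometric factor $h^2$ times a persistence factor $h^{1/2}$, $h^{1/4}$ or $1$. The size of the region of missed spikes accounts only for the first factor.
- Placing checkpoints at the inputs is far better than spacing them evenly if the voltage has jumps or corners. It is worse by a factor of six if the voltage has neither.
- For exponential currents with weights $\pm w$, misses have probability of order $h^{9/4}$. Losses within a fixed window have the smaller order $h^{5/2}$, and are described by the explicit width $\delta$.

Among the three classes, a lossless test therefore removes asymptotically the most errors for smooth synapses such as alpha currents.

The theorems concern a single neuron with prescribed input. They do not describe how a recurrent network amplifies a miss, and they give no explicit error bound at fixed $h$. The constant $m(z)$ is represented through the killed diffusion but not evaluated in closed form. The formula for $\delta$ uses equal excitatory and inhibitory weights, through Lemma 6.

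## Appendix A: Smoothing by Poisson input

*Proof of Lemma 1.* Outside an event of probability $Ce^{-ct/h}\le Ce^{-c/\varepsilon}$, every value $\xi_j$ of the jump occurs at least $ct/h$ times in $[0,t]$. Given these numbers $n_j$, the arrival times are independent and uniform. The characteristic function of $Y_t$ at $\eta$ is then
$$
\prod_j\Big(\int_0^1e^{i\Phi_j(v)}dv\Big)^{n_j},\qquad \Phi_j(v)=\varepsilon\,\eta\cdot e^{tvA}\xi_j .
$$

Put $\lambda_j=\max_{1\le r\le N}|\Phi_j^{(r)}(0)|$. Since $A$ is invertible, (A2) gives $\lambda_j\ge c\varepsilon t^N|\eta|$ for some $j$.

The function $\Phi_j'/\lambda_j$ solves a linear differential equation of order $N$ with bounded constant coefficients and normalised initial data. It thus ranges over a compact family, and at every point one of its derivatives of order less than $N$ is bounded away from zero.

Van der Corput's lemma bounds the modulus of the corresponding integral by $C\lambda_j^{-1/N}$. For bounded $\lambda_j$, Taylor's formula and compactness bound it by $1-c\lambda_j^2$. Together these give the bound $(1+\lambda_j^2)^{-c}$.

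Since $t/h\ge1/\varepsilon$ is large, the modulus of the characteristic function is at most
$$
(1+cht^{2N}|\eta|^2)^{-ct/h}\le(1+c't^{2N+1}|\eta|^2)^{-N-1}.
$$
Fourier inversion yields $\gamma_t+|\nabla\gamma_t|\le Ct^{-C}$.

Consequently $\gamma_t\ge\gamma_t(v)/2$ on the ball about $v$ of radius $\min(ct^C\gamma_t(v),\sqrt t/2)$. For $|v|\ge\sqrt t$, the mass of this ball is at most
$$
P(|Y_t|\ge|v|/2)\le C_k(|v|/\sqrt t)^{-k}.
$$
As $k$ is arbitrary, the decay estimate follows. Only the invertibility of $A$ was used, so the proof also applies to $-A$. ∎

## Appendix B: The diffusion started near the grazing set

*Proof of Lemma 3.* Let $\ell$ denote the coordinate $x$ if $d=1$, and the coordinate $y$ if $d=2$.

*Without drift.* Suppose first that $\ell$ is a standard Brownian motion. Let the starting point tend to zero with $x>0$ and $\ell\ge0$. Then $P(\sigma>t)\sim c_tH$ for a constant $c_t>0$, and the law of $\ell$ given $\sigma>t$ converges weakly in $C[0,t]$ to a *meander*. For $d=1$ see Durrett et al. (1977). For $d=2$ see Bär et al. (2023, Proposition 1 and equation (6) of the arXiv version). Thus for bounded continuous functionals $\Psi$,
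$$
E[\Psi(\ell);\sigma>t]=c_tH\,E^{\rm me}\Psi+o(\varrho^\beta). \tag{15}
$$
By scaling, this remains true for a convergent sequence of times.

For $d=2$ we also need (15) when the initial $y$ is negative. Let $T_0$ be the first zero of $y$. Except with probability $O(\varrho^{3/4})$, we have $T_0\le\varrho^{1/2}$ and $|y|\le\varrho^{1/4}$ on $[0,T_0]$. A surviving path is then at a point $(x',0)$ with $x'\le\varrho^3$, to which (15) applies.

Before $T_0$ the coordinate $x$ decreases, so $H$ stays bounded by (6). Optional stopping shows that $E[H(x',0);T_0<\sigma]$ equals the initial value of $H$. The strong Markov property now gives (15).

*With drift.* In general $d\ell=\alpha(Z)\,dt+dW$, where $\alpha$ is affine and $W=\nabla\ell\cdot B$ is a standard Brownian motion. Write $B=(\Sigma\nabla\ell)W+B'$, with $B'$ independent of $W$. Eliminating $W$ from (1) expresses $Z$ as a continuous affine function of $(s,\ell,B')$.

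By Girsanov's theorem we may take $\ell$ to be a Brownian motion independent of $B'$, provided we insert the positive weight
$$
\mathcal D=\exp\Big(\int_0^t\alpha(Z)\,d\ell-\tfrac12\int_0^t\alpha(Z)^2du\Big).
$$
The process $\alpha(Z)$ is the sum of a multiple of $\ell$, the process $\nabla\alpha\cdot B'$, and a differentiable process. Integration by parts therefore writes $\log\mathcal D$ as a continuous functional of $(s,\ell,B')$, bounded on bounded sets, minus $\int_0^t\ell\,d(\nabla\alpha\cdot B')$. Given $\ell$, this last integral is Gaussian and depends continuously on $\ell$ in $L^2$.

Let $\chi_L$ be a continuous cutoff, equal to one for $B^*_t\le L$ and to zero for $B_t^*\ge2L$. On its support $Z$, $\ell$ and $B'$ are bounded. Hence
$$
\Psi_L(s,\ell)=E\big[F(Z_t)\,\chi_L\,\mathcal D\mid\ell\big]
$$
is bounded and jointly continuous for $s$ near $g$. It is also continuous in the parameters of the dynamics. So (15) applies to it.

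By Lemma 2(a), the cutoff changes the original expectation by at most $C\varrho(s)^\beta/L$. Letting $L\to\infty$ proves the expansion, with the finite non-zero measure
$$
n_t(g,F)=c_t\,E\big[F(Z_t)\,\mathcal D\big].
$$
In this formula $Z$ starts at $g$, $\ell$ is the meander, $B'$ is independent of it, and $\mathcal D$ is read in its integrated form.

*Support.* Take an admissible path as in the lemma, with $\ell$-component $\ell_*$. Its $B'$-component lies in the support of $B'$. Since $\mathcal D>0$, it suffices to show that $\ell_*$ lies in the support of the meander.

Fix $\eta>0$. Up to a sufficiently small time the meander stays within $\eta$ of zero with positive probability, and at that time $x>0$. From there it evolves as the process conditioned to survive. Continue the path by moving $\ell$ quickly to $\ell_*+\eta$ and then following $\ell_*+\eta$. If the initial time and the move are short enough, $x$ stays strictly positive along this continuation. Every uniform neighbourhood of it therefore has positive conditional probability. As $\eta$ is arbitrary, the claim follows. ∎

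## References

Bär, M., Duraj, J., and Wachtel, V. (2023). Invariance principles for integrated random walks conditioned to stay positive. *Ann. Appl. Probab.* 33. arXiv:2007.13211.

Broadie, M., Glasserman, P., and Kou, S. (1997). A continuity correction for discrete barrier options. *Math. Finance* 7, 325–349.

Dembo, A., Ding, J., and Gao, F. (2013). Persistence of iterated partial sums. *Ann. Inst. H. Poincaré Probab. Statist.* 49, 873–884.

Denisov, D., and Wachtel, V. (2015). Exit times for integrated random walks. *Ann. Inst. H. Poincaré Probab. Statist.* 51, 167–193. arXiv:1207.2270.

Dou, X., Chen, F., Lin, K. K., and Xiao, Z.-C. (2026). Numerical analysis for leaky-integrate-fire networks under Euler–Maruyama. arXiv:2603.10854.

Durrett, R., Iglehart, D. L., and Miller, D. R. (1977). Weak convergence to Brownian meander and Brownian excursion. *Ann. Probab.* 5, 117–129.

Gobet, E., and Menozzi, S. (2010). Stopped diffusion processes: boundary corrections and overshoot. *Stochastic Process. Appl.* 120, 130–162. arXiv:0706.4042.

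Groeneboom, P., Jongbloed, G., and Wellner, J. A. (1999). Integrated Brownian motion, conditioned to be positive. *Ann. Probab.* 27, 1283–1303.

Hanuschkin, A., Kunkel, S., Helias, M., Morrison, A., and Diesmann, M. (2010). A general and efficient method for incorporating precise spike times in globally time-driven simulations. *Front. Neuroinform.* 4, 113.

Kim, J., and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.* 18, 191–219.

Krishnan, J., Porta Mana, P. G. L., Helias, M., Diesmann, M., and Di Napoli, E. (2017). Perfect spike detection via time reversal. arXiv:1706.05702.

McKean, H. P. (1963). A winding problem for a resonator driven by a white noise. *J. Math. Kyoto Univ.* 2, 227–235.

Morrison, A., Straube, S., Plesser, H. E., and Diesmann, M. (2007). Exact subthreshold integration with continuous spike times in discrete-time neural network simulations. *Neural Comput.* 19, 47–79.

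Sinai, Ya. G. (1992). Distribution of some functionals of the integral of a random walk. *Theoret. Math. Phys.* 90, 219–241.

Ylvisaker, D. (1968). A note on the absence of tangencies in Gaussian sample paths. *Ann. Math. Statist.* 39, 261–262.
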